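# Lower bounds on the arithmetic cost of limited-memory variable metric and cutting plane methods

Claude

*Autonomous unpublished manuscript*

**Abstract:**

An economy variable metric matrix $H=\sigma I+SXS^T$, $S\in\mathcal R^{N\times m}$, can be applied to a vector in $O(mN)$ operations. We show that in the worst case this cost can be neither avoided nor amortized. Consider functions with condition number $\kappa$ in the metric given by $H$. In exact real arithmetic, every deterministic first-order method needs $\Omega(mN\min\{\sqrt\kappa,\,m/\ln^2m\}\ln(1/\varepsilon))$ operations to minimize them to relative accuracy $\varepsilon$. This holds even if $H$ is known, storage and preprocessing are free, and an evaluation of the function and gradient costs only $N$. We assume that $m\le N/3$, that $m$ and $\kappa$ exceed an absolute constant, that $\varepsilon$ is at least polynomially small, that $S$ is suitably chosen, and that $\sigma$ is small enough in terms of the other parameters. The bound is tight for $\sqrt\kappa\le m/\ln^2m$.

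The same technique shows that randomized methods for convex feasibility need $\Omega(N^3\ln(1/\varepsilon))$ operations when $N$ is large, $\varepsilon\le\varepsilon_0(N)$, and the separation oracle may take earlier queries into account. In this regime it confirms a conjecture of Jiang, Lee, Song and Wong.

**Keywords:** Unconstrained minimization, variable metric methods, limited-memory methods, arithmetic complexity, lower bounds, cutting plane methods

## 1 Introduction

We ask how many arithmetic operations are needed to solve the problem

$$\min f(x):\ x\in\mathcal R^N,$$

where $f$ is smooth, strongly convex and accessible through its values and gradients.

Variable metric (VM) methods multiply the gradient $g$ by a matrix $H$ which compensates for the bad conditioning of $f$. With memory $m$, the L-BFGS [8] and BNS [3] methods spend about $4mN$ multiplications on this product. Vlček and Lukšan [15] halved this number by means of the economy form

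$$H=\sigma I+SXS^T,\qquad \sigma>0,\quad S\in\mathcal R^{N\times m},\quad X \text{ symmetric positive definite}.\tag{1.1}$$

This raises the question of how far such savings can go. Can a method converge as fast as the matrix (1.1) permits and yet spend $o(mN)$ operations per iteration?

The exact product of a generic $m\times N$ matrix with a vector needs order $mN$ operations even after preprocessing [16]; see [4] for dynamic versions. This does not answer the question, since a minimization method need not compute $Hg$. It may use rough approximations, consult precomputed tables, touch only a few columns of $S$ at a time, or let gradient evaluations do the linear algebra. Oracle lower bounds [12, 13] account for only $N$ operations per iteration, and memory lower bounds [10] do not apply when storage is unlimited.

We prove that the answer is negative for deterministic methods in exact real arithmetic, in the worst case over the matrices (1.1). Let $\kappa$ be the condition number in the metric $H$. For $\sqrt\kappa\le m/\ln^2m$, and under the other assumptions of Theorem 2.1, the complexity is $\Theta(mN\sqrt\kappa\ln(1/\varepsilon))$. This is the product of the optimal number of iterations and the cost of one economy step. We know of no earlier unconditional bound for smooth minimization which exceeds the number of oracle calls times the dimension.

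With $m$ proportional to $N$, the argument also applies to cutting plane methods. Jiang, Lee, Song and Wong [6] solve the convex feasibility problem by a randomized method in $O(N^3\ln(N/\varepsilon))$ operations. They conjecture that this is optimal [6, Conjecture 1.7]. The closest earlier work is the preprint [17, Section 5], which uses a similar model of computation. With $\ell=\ln(1/\varepsilon)$, it states the bound $N^2\ell\min\{N,\ell\}$ for deterministic methods, and so covers the deterministic case at high accuracy. For randomized methods it states $N^{7/3}\ell/(\ln N)^{4/3}$, or $N^{5/2}\ell/\ln N$ under a budget on oracle calls. We obtain the tight order $N^3\ell$ for randomized methods. However, we need $\varepsilon\le\varepsilon_0(N)$, and our oracle depends on earlier queries, whereas that of [17] is a fixed map.

In Section 2 we describe the model and state the results. In Section 3 we show that a short computation can extract only a few components of a suitably masked gradient. In Section 4 we construct functions which can be minimized only by extracting many hidden vectors in succession. The two theorems are proved in Sections 5 and 6. By $|\cdot|$ we denote the Euclidean norm and by $\|\cdot\|$ the spectral norm.

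## 2 The cost of a method

A *deterministic method* is a computation tree. Each node does one of the following:

- introduces an arbitrary real constant;
- applies $+,-,\times,/$ or $\sqrt{\ }$ to numbers obtained earlier (undefined results are set to zero);
- branches according to the sign of an earlier number;
- calls the oracle at a point whose coordinates are earlier numbers;
- stops and returns such a point.

A node of the first three kinds costs 1 and a call costs $N$. The tree may be arbitrarily large and may depend arbitrarily on the problem class and the accuracy. Thus storage, tables and preprocessing are free. A *randomized method* is a probability distribution on deterministic methods.

Let $\mathcal C(H,\kappa)$ be the class of functions $f$ for which $z\mapsto f(H^{1/2}z)$ is 1-strongly convex and has a $\kappa$-Lipschitz gradient. The oracle returns $f(x)$ and $\nabla f(x)$ exactly. The task is to find $x$ with

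$$f(x)-\min f\le\varepsilon\,(f(0)-\min f).\tag{2.1}$$

For $H$ of the form (1.1) and $\varepsilon\le1/2$, Nesterov's method [13] in the metric $H$ does this in $O(\sqrt\kappa\ln(1/\varepsilon))$ iterations, each of cost $O(mN)$.

**Theorem 2.1.** *There are absolute constants $c,C>0$ with the following property. Let*

$$C\le m\le N/3,\qquad \kappa\ge C,\qquad K_0=\min\{\sqrt\kappa,\ m/\ln^2m\},\qquad 0<\varepsilon\le K_0^{-C}.$$

*Then there are $S\in\mathcal R^{N\times m}$, depending only on $N$ and $m$, and $\sigma_0=\sigma_0(N,m,\kappa,\varepsilon)>0$ such that the following holds for $0<\sigma\le\sigma_0$. Every deterministic method which achieves (2.1) for all $f\in\mathcal C(\sigma I+SS^T,\kappa)$ has cost at least*

$$c\,mN\,K_0\ln(1/\varepsilon)$$

*for some $f$ in this class.*

In particular, if $\sqrt\kappa\le m/\ln^2m$, a method using $O(\sqrt\kappa\ln(1/\varepsilon))$ evaluations must spend $\Omega(mN)$ operations per evaluation on average. The bound applies all the more to methods which have to learn $H$. Some smallness of $\sigma$ is necessary, since a well-conditioned $H$ can be replaced by a multiple of $I$.

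A *separation oracle* for a set $\mathcal B$, called at $x$, either confirms that $x\in\mathcal B$ or returns $a$ with $a^T(x-x')>0$ for all $x'\in\mathcal B$. Its choice of $a$ may depend on the earlier queries, but it sees nothing else of the method.

**Theorem 2.2.** *There are absolute constants $c,C>0$, and for each $N\ge C$ a number $\varepsilon_0(N)>0$, with the following property. For $0<\varepsilon\le\varepsilon_0(N)$ and every randomized method there are a ball $\mathcal B\subset[-1,1]^N$ of radius $\varepsilon$ and a separation oracle for $\mathcal B$ such that the method queries or returns a point of $\mathcal B$ within cost $cN^3\ln(1/\varepsilon)$ with probability at most $1/4$.*

## 3 The masked gradients

Let $m\le N/3$. We split vectors of $\mathcal R^N$ as $x=(p,w)$ and $t=(v,\lambda)$, where $p,v\in\mathcal R^m$. Fix $W\in\mathcal R^{(N-m)\times m}$ with $\|W\|\le1/2$ whose entries are algebraically independent over $\mathbb Q$. For $\eta>0$ and a nonsingular $M\in\mathcal R^{m\times m}$ with $\|M\|\le1$, define $S$ and $J$ by

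$$S=\begin{bmatrix}I\\W\end{bmatrix},\qquad Jx=\Big(Mp,\ \frac{w-Wp}{\eta}\Big),\qquad J^Tt=\Big(M^Tv-\frac{W^T\lambda}{\eta},\ \frac\lambda\eta\Big).\tag{3.1}$$

Our oracles will build their answers from vectors $J^Tt$. The useful part $v$ is covered by a mask of size $1/\eta$. The mask is removed by the product with $S^T$ which occurs in (1.1), since $S^TJ^Tt=M^Tv$. We show that there is no essentially cheaper way to remove it.

To let $\eta\to0$ uniformly in the constants of a method, we use the field ${}^*\mathcal R$ of real sequences $(x_\nu)$ modulo a fixed free ultrafilter, see [5]. It is a real closed field containing $\mathcal R$. Finitely many equalities and inequalities valid in it hold simultaneously for infinitely many $\nu$. An element $x$ is *finite* if $|x|$ is bounded by a real number. It then differs from a real number $\operatorname{st}x$ by an infinitesimal, which we denote by $o(1)$.

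For a subfield $\mathbb L$, the standard parts of its finite elements form a field $\operatorname{st}\mathbb L$. Polynomial relations over $\mathbb Q$ pass to standard parts, so the transcendence degrees over $\mathbb Q$ satisfy

$$\operatorname{trdeg}\operatorname{st}\mathbb L\le\operatorname{trdeg}\mathbb L.\tag{3.2}$$

A real tuple $T$ is *generic* over a countable field $\mathbb L$ if its entries are algebraically independent over $\operatorname{st}\mathbb L$. Almost every $T$ is generic. For a nonzero polynomial $P$ over $\mathbb L$, let $c_P$ be the largest absolute value of its coefficients and put $\bar P=\operatorname{st}(P/c_P)$. For real $T$ we have

$$P(T)=c_P\big(\bar P(T)+o(1)\big),\qquad \bar P(T)\ne0\ \text{ if } T\text{ is generic}.\tag{3.3}$$

We also use the Tarski–Seidenberg theorem [1]. It states that every first-order formula in the language of ordered fields is equivalent, in all real closed fields, to a Boolean combination of sign conditions on integer polynomials in its free variables.

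Now let $\eta>0$ be infinitesimal and let $M$ have entries in ${}^*\mathcal R$. Let $\mathbb F$ be a subfield, generated by $n_0$ elements, which contains $\eta$ and the entries of $M$. Let $\mathbb F_j$ arise from $\mathbb F$ by adjoining the $j$-th row of $W$. We call a first-order condition *simple* if its parameters lie in one of the fields $\mathbb F_j$. For $T=(t_1,\dots,t_q)$, $t_i=(v_i,\lambda_i)$, we write $\Lambda=(\lambda_1,\dots,\lambda_q)$ and $J^TT=(J^Tt_1,\dots,J^Tt_q)$.

The next proof counts parameters in the classical way [16]. It also resembles the encoding of a matrix by vectors orthogonal to it in [10].

**Lemma 3.1.** *For every real $\Lambda$ there is a subspace $V(\Lambda)\subset\mathcal R^m$ of dimension at most $3(n_0+qm)/N$ with the following property. Let $T$ have second components $\Lambda$ and be generic over $\mathbb F(W)$. Let $T'$ arise from $T$ by adding to each $v_i$ a real vector orthogonal to $V(\Lambda)$. Then every simple condition has the same truth value at $J^TT$ and at $J^TT'$.*

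**Proof.** Consider all polynomials $P(T)=P^0(J^TT)$, where $P^0$ is a nonzero polynomial over some $\mathbb F_j$. Let $V(\Lambda)$ be the span of the vectors $\nabla_{v_i}\bar P(v_1,\dots,v_q,\Lambda)$ for all such $P$, all $i$ and all real $v_1,\dots,v_q$. Then $\bar P(T')=\bar P(T)\neq0$, so $P(T')$ and $P(T)$ have the same sign by (3.3). The assertion on simple conditions follows from the Tarski–Seidenberg theorem.

It remains to bound $k=\dim V(\Lambda)$. Choose $k$ linearly independent gradients as above. They belong to polynomials $P_l$, indices $i_l$ and points $T^l$, $l=1,\dots,k$, with a common $\Lambda$. Independence is an open condition, so we can assume that all these points are rational and still share their second components.

Let $\mathbb G$ arise from $\mathbb F$ by adjoining the vectors $W^T\lambda_1,\dots,W^T\lambda_q$ and the at most $k$ rows of $W$ used by $P_1^0,\dots,P_k^0$. Then

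$$\operatorname{trdeg}\mathbb G\le n_0+qm+km .$$

By (3.1), the entries of $J^TT^l$ lie in $\mathbb G$. Hence so do the entries of $d_l$, the gradient of $P_l^0$ at $J^TT^l$ with respect to its $i_l$-th vector argument.

Split $d_l=(d_l',d_l'')$. The chain rule gives

$$\nabla_{t_{i_l}}P_l(T^l)=Jd_l=\big(Md_l',\ (d_l''-Wd_l')/\eta\big).$$

After division by $c_{P_l}$ these vectors are finite, and their first components have linearly independent standard parts. Therefore every nontrivial linear combination $(d',d'')$ of the $d_l$ satisfies $d'\ne0$ and

$$|d''-Wd'|\le O(\eta)\,|Md'|=o(1)\,|d'| .$$

Let $D$ be a $k\times k$ submatrix of $[d_1',\dots,d_k']$ with the largest absolute determinant. Let $Z'$ and $Z''$ be the upper and lower blocks of $[d_1,\dots,d_k]D^{-1}$. Their entries lie in $\mathbb G$. By Cramer's rule $Z'$ is finite, and it contains the identity matrix of order $k$. The last estimate yields $W\operatorname{st}Z'=\operatorname{st}Z''$.

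Thus $k$ columns of $W$ can be expressed over $\operatorname{st}\mathbb G$ in terms of the other columns. By (3.2) and the algebraic independence of the entries of $W$,

$$k(N-m)\le n_0+qm+km .$$

Since $N-2m\ge N/3$, the bound follows. $\square$

**Lemma 3.2.** *(a) Let $\mathbb L\subset{}^*\mathcal R$ be countable and real closed, $T$ be generic over $\mathbb L$, and $x>0$ be algebraic over $\mathbb L(T)$. Then $s\le x\le2s$ for some $s\in\mathbb L$.*

*(b) Let $b=(b_\nu)$ be a finite tuple of elements of ${}^*\mathcal R$. There is a subsequence along which, for every $T$ generic over $\mathbb Q(b)$, every first-order statement about $(b_\nu,T)$ eventually has the same truth value as for $(b,T)$. In particular, every finite number definable from $(b,T)$ converges to its standard part.*

**Proof.** (a) In a polynomial equation for $x$, the two largest terms have the same order of magnitude. By (3.3) there are therefore an integer $k\ge1$ and a positive $a\in\mathbb L$ such that $x^k/a$ is finite and not infinitesimal. A rational multiple of $a^{1/k}$ serves as $s$.

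(b) There are countably many integer polynomials in $b$. By a diagonal argument, along some subsequence each of them eventually has the same sign at $b_\nu$ as at $b$. Then every finite element of $\mathbb Q(b)$ converges to its standard part. By (3.3), every integer polynomial eventually has the same sign at $(b_\nu,T)$ as at $(b,T)$. Now apply the Tarski–Seidenberg theorem. For the last assertion, compare the number with rationals. $\square$

## 4 The resisting functions

We consider the following game in $\mathcal R^m$, $m\ge3$. In each round, a player successively asks at most $m/8$ queries $p$. An adversary immediately answers each of them with a triple $(\varphi,g,\alpha)\in\mathcal R\times\mathcal R^m\times\mathcal R$. Then the player names a subspace $V$ with $\dim V\le m/4$. The adversary closes the round by disclosing a unit vector $u$, orthogonal to $V$ and to all differences of queries of this round.

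A function $\phi$ *agrees* with the play if every query satisfies

$$\phi(p)=\varphi,\qquad \nabla\phi(p)=g+\alpha u,$$

where $u$ is the vector closing its round.

Our strategy builds on the chain of hidden vectors of Nemirovski [11], the wall function of Bubeck et al. [2], and the nested constructions of [12].

**Lemma 4.1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $2\le K\le m/(2000\ln^2m)$, $n=\lceil K\ln K\rceil$, and let $E\ge1$ be an integer. The adversary can play $En$ rounds so that some 1-strongly convex function $\phi$ with $C_1K^2$-Lipschitz gradient agrees with the play. Moreover, the minimizer of $\phi$ has norm at most 1 and distance at least $K^{-C_1E}$ from every query.*

**Proof.** In parts (i)–(v) we describe $n$ rounds, and in part (vi) we iterate them.

(i) *Definitions.* Put

$$r_j^2=(1-1/K)^{j-1},\quad \delta_j=r_j^2/K=r_j^2-r_{j+1}^2\quad(j\ge1),\qquad\delta_0=1,$$

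$$\mu^2=\frac K{\ln m},\qquad \tau^2=\frac{12\ln m}m,\qquad \varrho=40\sqrt K,\qquad s=\frac{\delta_{n+1}}{2\varrho}.$$

Then $n\le m/8$, $s\geq K^{-O(1)}$, and

$$128K\tau^2\ln m\le1,\qquad r_j-r_{j+1}\ge r_j/(2K).\tag{4.1}$$

The disclosed vectors $u_1,\dots,u_n$ will be orthonormal. Let $z_1=0$, $z_{j+1}=z_j-\sqrt{\delta_j}\,u_j$ and $p^*=z_{n+1}$. Thus $|z_i-z_j|^2=r_i^2-r_j^2$ for $i<j$. Define

$$\begin{aligned}
\Phi_0(p)&=|p|^2-2,\\
\Phi_j(p)&=\tfrac12|p-z_j|^2+4r_j^2+8\sqrt K\,r_ju_j^Tp+\max_{e\in\mathcal E_j}\big\{\mu r_je^Tp-\tfrac12\delta_j|e|^2\big\},\quad 1\le j\le n,\\
\Phi_{n+1}(p)&=\tfrac12|p-p^*|^2+4r_{n+1}^2+\max_{|e|\le s}\big\{e^T(p-p^*)-\tfrac12|e|^2\big\}.
\end{aligned}$$

Here the $\mathcal E_j$ are compact convex subsets of the unit ball, chosen in (ii). Every $\Phi_j$ is 1-strongly convex and has a $(2+K^2)$-Lipschitz gradient.

We combine these functions by a smoothed maximum. Let $k=1+\lceil\log_2(n+2)\rceil$. Let $h$ be the $C^2$ function with $h(t)=0$ for $t\le0$ and $h''(t)=\min\{t^{k-1},1\}$ for $t>0$. Put

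$$\phi(p)=\min_{y\in\mathcal R}\Big\{y+\sum_{j=0}^{n+1}\delta_j\,h\Big(\frac{\Phi_j(p)-y}{\delta_j}\Big)\Big\}.\tag{4.2}$$

Denote by $\theta_j$ and $\theta_j'$ the values of $h'$ and $h''$ in the $j$-th term. The minimizer $y(p)$ is determined by $\sum\theta_j=1$. It is continuously differentiable by the implicit function theorem, and $\nabla\phi=\sum\theta_j\nabla\Phi_j$.

Since $h'(2)>1$, we have $y(p)>\Phi_i(p)-2\delta_i$ for all $i$. We say that $\Phi_j$ is *dominated* at $p$ if $\Phi_j(p)\le\Phi_i(p)-2\delta_i$ for some $i$. Dominated terms can be deleted from (4.2) without changing $\phi$ near $p$.

For $|p|\ge\varrho$ and $j\ge1$ we have

$$\Phi_j(p)\le\tfrac12(|p|+1)^2+4+10\sqrt K(|p|+1)\le\Phi_0(p)-2 .$$

Hence $\phi(p)-|p|^2$ is constant for $|p|\ge\varrho$, and the constant depends only on $K$.

(ii) *The strategy.* In round $j$ the adversary evaluates (4.2) using only $\Phi_0,\dots,\Phi_j$. It sets $u_j^Tp=0$ and lets $\mathcal E_j$ be the whole unit ball of $\{u_1,\dots,u_{j-1}\}^\perp$. The unknown vector $u_j$ then enters only the gradient, with the known coefficient $\alpha=8\sqrt K r_j\theta_j$.

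The maximizer $e$ belonging to a query $p$ is a multiple of the projection $\bar p$ of $p$ onto $\{u_1,\dots,u_{j-1}\}^\perp$. At the end of the round, $\mathcal E_j$ is reduced to the convex hull of $0$ and these maximizers. This does not change the answers.

Let $Z_j$ be the orthogonal complement of $V$, of $u_1,\dots,u_{j-1}$ and of the queries of round $j$. Then $\dim Z_j\ge m/2$. A random unit vector $u_j\in Z_j$ violates

$$|u_j^Tp|\le\tau\,|P_{Z_j}p|\tag{4.3}$$

for a given $p$ with probability at most $2\exp(-m\tau^2/4)=2m^{-3}$, where $P_{Z_j}$ is the orthogonal projector. There are at most $m^2/64$ queries, so the adversary can choose $u_j$ satisfying (4.3) for all queries made so far.

The sign of $u_j$ is chosen by means of the sum

$$\Psi_j=\sum_{i<j}\ \sum_e\exp\Big(\frac{\mu\ln m}{r_i}\,e^Tz_j+\frac{r_j^2}{r_i^2}\Big),$$

where $e$ runs over the maximizers of round $i$. The passage from $j$ to $j+1$ multiplies a term by $\exp(\pm a-\delta_j/r_i^2)$. Here $a^2\le\delta_j/r_i^2$ by (4.1) and $|e^Tu_j|\le\tau$. Since $\cosh a\le\exp(a^2)$, one of the two signs does not increase the sum of the old terms, and the adversary takes this sign.

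Every new term is less than 3, since $e^Tz_{j+1}=0$. Hence $\Psi_{n+1}\le m^2$, which gives

$$\mu\,e^Tp^*\le2r_i,\qquad e\in\mathcal E_i,\quad1\le i\le n.\tag{4.4}$$

(iii) *Agreement.* Let $p$ be a query of round $i$. We show that every $\Phi_j$ with $j>i$ is dominated at $p$. By (i) we can assume $|p|\le\varrho$. We have

$$\Phi_i(p)\ge\tfrac12|p-z_i|^2+4r_i^2+\mu r_i|\bar p|-\tfrac12\delta_i .$$

By (4.1), $\sqrt{\delta_l}\le2\sqrt K(r_l-r_{l+1})$ and $2\tau\sqrt K\le\mu/2$. Thus (4.3) yields

$$\tfrac12|p-z_j|^2-\tfrac12|p-z_i|^2=\tfrac12(r_i^2-r_j^2)+\sum_{l=i}^{j-1}\sqrt{\delta_l}\,u_l^Tp\le\tfrac12(r_i^2-r_j^2)+\tfrac12\mu(r_i-r_j)|\bar p| .$$

For $j\le n$, the sets $Z_j$ and $\mathcal E_j$ are orthogonal to each other and to $u_1,\dots,u_{i-1}$. For $e\in\mathcal E_j$, the Schwarz inequality, (4.3) and (4.1) give

$$r_j\big(8\sqrt K\,u_j+\mu e\big)^Tp\le r_j\sqrt{64K\tau^2+\mu^2}\;|\bar p|\le\mu r_j\Big(1+\frac1{4K}\Big)|\bar p|\le\mu r_j|\bar p|+\tfrac12\mu(r_i-r_j)|\bar p| .$$

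When we combine the three estimates, the terms with $|\bar p|$ cancel, and

$$\Phi_j(p)-\Phi_i(p)\le-\tfrac72(r_i^2-r_j^2)+\tfrac12\delta_i\le-3\delta_i .$$

For $j=n+1$ the same bound holds after adding $s|p-p^*|\le\delta_i$ to its right-hand side. Hence all later functions are dominated at $p$, and $\phi$ agrees with the play.

(iv) *Smoothness.* The gradient of $\phi$ is locally Lipschitz, and almost everywhere

$$\nabla^2\phi=\sum_j\theta_j\nabla^2\Phi_j+\sum_j\frac{\theta_j'}{\delta_j}(\nabla\Phi_j-\nabla y)(\nabla\Phi_j-\nabla y)^T .$$

The first sum has eigenvalues in $[1,2+K^2]$. The second is positive semidefinite and vanishes for $|p|\ge\varrho$, so let $|p|\le\varrho$. The vector $\nabla y$ is the mean of the $\nabla\Phi_j$ with weights $\theta_j'/\delta_j$. Therefore the second sum can only increase if we replace $\nabla y$ by $p-p^*$.

After this replacement, the terms $j=0$ and $j=n+1$ are $O(K)$. For the other $j$,

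$$\big|\nabla\Phi_j-(p-p^*)-8\sqrt K\,r_ju_j\big|\le(1+\mu)r_j .$$

We have $\theta_j'\le1$. The inequality $h''\le2kh'+2^{1-k}$ gives $\sum\theta_j'\le2k+1$. Since the $u_j$ are orthonormal, these terms contribute at most

$$128K^2+2K(1+\mu)^2(2k+1)=O(K^2),$$

where we used $k=O(\ln K)$ and $K\le m$.

(v) *The minimizer.* We have $\Phi_0(p^*)<0$. By (4.4), $\Phi_j(p^*)\le(\frac12+4-8+2)r_j^2<0$ for $1\le j\le n$. On the ball $|p-p^*|\le s$ the gradients of these functions have norm at most $\varrho$. So $\Phi_j\le\delta_{n+1}$ there for $j\le n$, while $\Phi_{n+1}\ge8\delta_{n+1}$.

Thus all functions except $\Phi_{n+1}$ are dominated on this ball, and $\phi(p)-|p-p^*|^2$ is constant there. The ball contains no query, because $\Phi_{n+1}$ is dominated at every query by (iii).

(vi) *Iteration.* Suppose that the current function equals $|p-z|^2+\text{const}$ on a ball with center $z$ and radius $r$ which contains no earlier query. Initially we take $|p|^2$ and the unit ball. Put $a=r/(2\varrho)$ and play the next $n$ rounds in the variable $(p-z)/a$.

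Inside the ball, replace the function by $a^2\phi((p-z)/a)+\text{const}$, with the constant chosen so that the two functions coincide near the boundary. Queries outside the ball are also passed to the strategy (ii), but they are answered from the old function with $\alpha=0$.

The bounds on the Hessian and all earlier answers are preserved. By (v), we obtain a ball of the same kind, of radius $rs/(2\varrho)\ge rK^{-O(1)}$, inside the old one. Repeating this $E$ times proves the lemma. $\square$

## 5 The lower bound for smooth minimization

We will show that $cmN$ operations of a method are worth no more than one round of the game. To produce an exact oracle we use the interpolation theorem of [14]. It states that finitely many triples $(\xi_i,G_i,f_i)$ are points, gradients and values of a convex function with $L$-Lipschitz gradient if and only if

$$f_i-f_l-G_l^T(\xi_i-\xi_l)\ge|G_i-G_l|^2/(2L)\qquad\text{for all } i,l.$$

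**Proof of Theorem 2.1.** (i) *Parameters.* Let $S$ and $J$ be given by (3.1) with $M=I$, and let $\sigma=\eta^2$. For $\eta\le1/2$, the matrix $H=\sigma I+SS^T$ satisfies

$$I\preceq JHJ^T=I+\begin{bmatrix}\eta I\\-W\end{bmatrix}\begin{bmatrix}\eta I\\-W\end{bmatrix}^T\preceq2I.\tag{5.1}$$

Let $K=c_2K_0$ and $L=2C_1K^2$. For a small absolute constant $c_2$ and large $C$, Lemma 4.1 applies and $4L+2\le\kappa$. Fix an absolute constant $C_3$ such that

$$K^{-2C_1E}/\big((2L+1)L^2\big)>K^{-C_3E}\qquad\text{for all }K\ge2,\ E\ge1.\tag{5.2}$$

Put $E=\lfloor\ln(1/\varepsilon)/(C_3\ln K)\rfloor$ and $q=\lfloor m/100\rfloor$. For large $C$ both are at least 2, and

$$B=(En-3)(q-1)N\ge c\,mNK_0\ln(1/\varepsilon).$$

Suppose that for some sequence $\eta_\nu\to0$ there are correct methods of cost at most $B$. Cut off the paths of larger cost, which are never followed. Only finitely many shapes of trees remain, so we can assume that the methods differ only in their constants. They form a single method over ${}^*\mathcal R$ with infinitesimal $\eta$.

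We regard the returned point as one more call. We divide a run into consecutive maximal *segments* of cost at most $qN$. There are at most $En-1$ segments, each with at most $q$ calls. Fix a small real $\gamma\in(0,1)$, depending only on $K$, $E$ and $q$, as required in (iv).

(ii) *The form of the answers.* We play the game of Lemma 4.1 separately for each $\nu$, one round per segment. For the resulting $\phi$, put $\psi(p,w)=2\phi(p)+|w|^2$. This function is 2-strongly convex and has an $L$-Lipschitz gradient. A preliminary round with the single query $0$ determines

$$x_0=\hat\xi_0=0,\qquad f_0=\psi(0),\qquad g_0=J^T\nabla\psi(0).$$

To the $i$-th call $x_i$ we assign an index $\pi=\pi(i)<i$, a scale $s_i\ge0$ in ${}^*\mathcal R$, real vectors $e_i$ and $t_i$, and a rational number $\beta_i$. The answer is

$$g_i=g_\pi+s_iJ^Tt_i,\qquad f_i=f_\pi+g_\pi^T(x_i-x_\pi)+s_i^2\beta_i.\tag{5.3}$$

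We also define a model point $\hat\xi_i=\hat\xi_\pi+s_ie_i$, whose first component is used as a query in the game. Write

$$\hat G_i=\nabla\psi(\hat\xi_i),\qquad \hat D_{il}=\psi(\hat\xi_i)-\psi(\hat\xi_l)-\hat G_l^T(\hat\xi_i-\hat\xi_l).$$

Let $\ell_{il}$ be the distance between $i$ and $l$ in the tree with edges $\{i,\pi(i)\}$ of lengths $s_i$. We will ensure that

$$J(x_i-x_\pi)=s_i(e_i+o(1)),\qquad|e_i|\le2,\tag{5.4}$$

$$|\hat G_i-\hat G_\pi-s_it_i|\le\gamma s_i,\qquad|\hat D_{i\pi}-s_i^2\beta_i|\le\gamma s_i^2,\tag{5.5}$$

$$\ell_{il}\le4^i\,|\hat\xi_i-\hat\xi_l|,\qquad l<i.\tag{5.6}$$

(iii) *One segment.* Suppose that (5.4)–(5.6) hold for the earlier segments. Let $\mathbb L$ be a countable real closed field containing $\eta$, the entries of $W$, the constants of the method, $f_0$, $g_0$ and all numbers obtained so far. We first execute the segment tentatively, treating each call as follows.

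**Procedure 1** *(Tentative answer to the call $x_i$)*

*Step 1:* Choose $\pi<i$ minimizing $|J(x_i-x_\pi)|$. By Lemma 3.2(a), choose $s_i\in\mathbb L$ with $s_i\le|J(x_i-x_\pi)|\le2s_i$. Set $e_i=\operatorname{st}(J(x_i-x_\pi)/s_i)$. If $s_i=0$, all quotients by $s_i$ are taken to be zero.

*Step 2:* Ask the first component of $\hat\xi_i$ in the game. The replies determine $a_i$ and $\alpha_i$ such that
$$(\hat G_i-\hat G_\pi)/s_i=a_i+(\alpha_iu,0),$$
where $u$ is the undisclosed vector of this round. They also determine $\hat D_{i\pi}$, because $u$ is orthogonal to differences of queries of the round.

*Step 3:* Choose a rational $\beta_i$ within $\gamma$ of $\hat D_{i\pi}/s_i^2$. Choose a real $\tilde t_i$ within $\gamma/2$ of $a_i$, so that the tuple $\tilde T$ of all such vectors in this segment is generic over $\mathbb L$. Answer by (5.3) with $\tilde t_i$ in place of $t_i$.

Step 3 requires $\hat D_{i\pi}/s_i^2$ and $a_i$ to be finite. To see this, note that the player could end the round at once and name a subspace containing the first component of $a_i$. Lemma 4.1, applied to that continuation, gives $|a_i|\le|a_i+(\alpha_iu,0)|\le2L$ and $0\le\hat D_{i\pi}\le2Ls_i^2$.

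We verify (5.6) by induction. Let $d=|J(x_i-x_l)|$. Then $s_i\le d$ and $|J(x_\pi-x_l)|\le2d$. Summing (5.4) along the tree gives $J(x_j-x_l)=\hat\xi_j-\hat\xi_l+o(1)\ell_{jl}$ for $j,l\le i$. Hence

$$\ell_{il}\le s_i+\ell_{\pi l}\le\big(1+2\cdot4^{i-1}+o(1)\big)d,\qquad d\le|\hat\xi_i-\hat\xi_l|+o(1)\ell_{il}.$$

Since $1+2\cdot4^{i-1}<4^i$, this proves (5.6).

When the tentative segment is complete, let $\mathbb F\subset\mathbb L$ be generated by the following numbers:

- $\eta$ and the scales $s_i$ of the segment;
- the at most $2qN$ constants and older numbers used by the nodes of the segment;
- $x_\pi$, $g_\pi$ and $f_\pi$ for those indices $\pi(i)$ which precede the segment.

These are at most $5qN$ generators. Lemma 3.1, applied to $\tilde T$, gives a subspace $V$ with $\dim V\le16q\le m/4$. We name $V$ in the game, obtain $u\perp V$, and set

$$t_i=\tilde t_i+(\operatorname{st}(\alpha_iu),0).$$

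The vector $\alpha_iu$ is finite, because $a_i$ and $a_i+(\alpha_iu,0)$ are finite. Now (5.5) holds.

We discard the tentative answers and execute the segment again, using (5.3) with these $t_i$ and the same $\pi(i)$, $s_i$ and $\beta_i$. Along the tentative path, all computed numbers are functions of the vectors $J^Tt_i$ definable over $\mathbb F$. Thus the outcomes of all branchings are simple conditions, and so are the equalities $x_i=x_\pi$. So is every comparison of a coordinate of $J(x_i-x_\pi)/s_i$ with a rational number, since it involves at most one row of $W$.

By Lemma 3.1, the second execution follows the same path and satisfies (5.4) with the same $e_i$. The model points are unchanged, so (5.5) and (5.6) remain valid. This completes the segment. After the last segment, any remaining rounds are played without queries.

(iv) *Interpolation.* Put $\xi_i=Jx_i$, $G_i=J^{-T}g_i$ and $D_{il}=f_i-f_l-G_l^T(\xi_i-\xi_l)$. By (5.3), $G_i-G_\pi=s_it_i$ and $D_{i\pi}=s_i^2\beta_i$. The identities

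$$D_{li}=(G_i-G_l)^T(\xi_i-\xi_l)-D_{il},\qquad D_{il}=D_{ij}+D_{jl}+(G_j-G_l)^T(\xi_i-\xi_j)$$

hold also for the quantities with hats. They express all pairwise data through the data on the edges of the tree.

Let $\Delta$ denote the difference between the indices $i$ and $l$. From (5.4)–(5.6) we obtain

$$|\Delta\xi-\Delta\hat\xi|\le C'\gamma|\Delta\hat\xi|,\qquad|\Delta G-\Delta\hat G|\le C'\gamma|\Delta\hat\xi|,\qquad|D_{il}-\hat D_{il}|\le C'\gamma|\Delta\hat\xi|^2,\tag{5.7}$$

where $C'$ depends only on $L$ and on the bound $Enq$ for the number of calls.

The function $\psi-\frac12|\cdot|^2$ is 1-strongly convex and has an $L$-Lipschitz gradient. Averaging the two corresponding inequalities gives

$$\hat D_{il}-\tfrac12|\Delta\hat\xi|^2\ge\frac1{4L}|\Delta\hat G-\Delta\hat\xi|^2+\tfrac14|\Delta\hat\xi|^2 .$$

For small $\gamma$ the last term absorbs the errors (5.7), and therefore

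$$D_{il}-\tfrac12|\Delta\xi|^2\ge\frac1{4L}|\Delta G-\Delta\xi|^2\qquad\text{for all }i,l.\tag{5.8}$$

Let $\xi^*$ be the minimizer of $\psi$. By Lemma 4.1, $|\xi^*|\le1$ and $|\hat G_i|\ge2|\hat\xi_i-\xi^*|\ge2K^{-C_1E}$. By (5.7) with $l=0$, we have $|G_i-\hat G_i|\le C'\gamma(|\hat\xi_i-\xi^*|+1)$. For small $\gamma$ this yields

$$|G_i|\ge K^{-C_1E}\quad\text{for all }i,\qquad|G_0|\le L.\tag{5.9}$$

(v) *Conclusion.* Choose $\nu$ for which $\eta_\nu\le1/2$ and for which (5.8), (5.9) and the finitely many relations describing the run hold. Apply the interpolation theorem to (5.8) and add $\frac12|\cdot|^2$. We obtain a 1-strongly convex function $\tilde\psi$ with $(2L+1)$-Lipschitz gradient which interpolates the real data $(\xi_i,G_i,f_i)$.

By (5.1), $f(x)=\tilde\psi(Jx)$ belongs to $\mathcal C(H,\kappa)$. The constructed run is the run of the $\nu$-th method on $f$. By (5.9) and (5.2), the returned point $x_i$ satisfies

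$$\frac{f(x_i)-\min f}{f(0)-\min f}\ge\frac{|G_i|^2}{(2L+1)|G_0|^2}>K^{-C_3E}\ge\varepsilon .$$

This contradicts the correctness of the method. $\square$

## 6 The lower bound for cutting plane methods

The tentative execution of Section 5 is not available against a randomized method. Instead, the oracle will choose the hidden vector at random and project it away from the queries as they arrive.

Let $\delta\in(0,1/3)$, $m=\lfloor\delta N\rfloor$ and $q=\lfloor\delta m\rfloor$. Given $\eta$ and $M$ as in (3.1) and a point $\bar p\in\mathcal R^m$, a *free round* proceeds as follows. A standard normal vector $u\in\mathcal R^m$ is drawn. The calls $x_i=(p_i,w_i)$, $i\le q$, are answered by $J^Tt_i$, where

$$t_i=(-P_iu,\,0)+N^{-3}\zeta_i.\tag{6.1}$$

Here $P_0=I$, and $P_i$ is the orthogonal projector onto the complement of the vectors $M(p_l-\bar p)$, $l\le i$. The vector $\zeta_i\in\mathcal R^N$ is a new standard normal vector, whose sign is reversed if $\zeta_i^TJ(x_i-S\bar p)<0$. Consequently

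$$t_i^TJ(x_i-S\bar p)\ge0.\tag{6.2}$$

**Lemma 6.1.** *For every $\theta\in(0,1)$ there is $\delta>0$ such that for all large $N$ there is $\eta\in(0,1)$ with the following property. Let a free round start at any call of any deterministic method, with arbitrary earlier numbers and arbitrary $M$ and $\bar p$. Then, with probability at least $0.99$, every call completed within the next $qN$ units of cost satisfies $|u-P_iu|^2<\theta^2m$.*

**Proof.** Cut the tree at cost $qN$ and treat the earlier numbers as constants. On paths with fewer than $q$ calls, put $P_i=P_{i-1}$ for the missing calls. The bad event is then $|u|^2-|P_qu|^2\ge\theta^2m$.

The sign reversals multiply the density of $(u,T)$ by at most $2^q$. It therefore suffices to omit them and to bound the probability of the bad event by $3\exp(-c_\theta m)$ for all small $\eta$. Here $c_\theta>0$ depends only on $\theta$, provided that $\delta\le\theta^2/64$. The lemma then follows for $\delta\le\min\{c_\theta,\theta^2/64\}$.

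Suppose that this bound fails for a sequence $\eta_\nu\to0$. We can assume that the trees have the same shape. Apply Lemma 3.2(b) to the tuple formed by their constants, $\eta$, $M$, $\bar p$ and $W$. For almost every $T$, the path taken is eventually constant and $P_i$ converges to the projector $\bar P_i=\operatorname{st}P_i$. These projectors are nested, have corank at most $q$, and $\bar P_i$ depends only on $t_1,\dots,t_{i-1}$.

The densities of $(u,T)$ thus converge almost everywhere to the probability density

$$\text{const}\cdot\exp\Big(-\tfrac12|u|^2-\tfrac12N^6\sum_i\big(|v_i+\bar P_iu|^2+|\lambda_i|^2\big)\Big).\tag{6.3}$$

By Scheffé's lemma they converge in $L^1$. It is therefore enough to show that under (6.3) the event $|u|^2-|\bar P_qu|^2\ge\theta^2m$ has probability at most $2\exp(-c_\theta m)$.

Fix a path and $\Lambda$. Let $\mathbb F$ be generated by $\eta$, $M$, $\bar p$ and the at most $2qN$ constants used on this path. Lemma 3.1 gives a subspace $V$ with

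$$\dim V\le3(2qN+m^2+m+1+qm)/N\le15\delta m .$$

By the same lemma, apart from a null set, the event that this path is taken depends only on the projections of $v_1,\dots,v_q$ onto $V$. On this event, so do all the $\bar P_i$.

Fix these projections as well, and let $Z$ be the intersection of $V^\perp$ with the range of $\bar P_q$. Then $\dim Z\ge(1-16\delta)m\ge(1-\theta^2/4)m$. Every $\bar P_i$ is the identity on $Z$ and preserves $Z^\perp$. Hence (6.3) is the product of a function of the $Z$-components of $u,v_1,\dots,v_q$ and a function of the other variables. Integrating out the $Z$-components of the $v_i$, we see that the $Z$-component of $u$ is conditionally standard normal.

The norm of this component is at most $|\bar P_qu|$. By the tail bounds for the $\chi^2$ distribution, $|\bar P_qu|^2\le(1-\theta^2/2)m$ has conditional probability at most $\exp(-c_\theta m)$. Integrating and summing over the paths gives the same bound unconditionally. Finally, $u$ is standard normal under (6.3), so $|u|^2\ge(1+\theta^2/2)m$ also has probability at most $\exp(-c_\theta m)$. $\square$

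We need three facts about a vector $\xi$ which is uniformly distributed in a convex body in $\mathcal R^m$ and has zero mean and identity covariance. By [7], $|\xi|\le m+1$. By [9, Section 5], for every unit vector $a$, the eighth moment of $a^T\xi$ is bounded by an absolute constant. Also by [9], $a^T\xi$ has density at most 1 and is nonnegative with probability at least $\exp(-1)$. Hence

$$\Pr[a^T\xi\ge0.1]\ge0.26.\tag{6.4}$$

**Proof of Theorem 2.2.** (i) *The oracle.* Let $\theta$ be a small absolute constant, fixed in (iii), and take $\delta$ and $\eta$ from Lemma 6.1. Draw $p^*$ uniformly from $\Omega_0=\{p\in\mathcal R^m:|p|\le1/2\}$. Let $\mathcal B$ be the ball of radius $\varepsilon$ with center $Sp^*$. It lies in $[-1,1]^N$ for small $\varepsilon$.

The oracle maintains a convex set $\Omega\ni p^*$, initially $\Omega_0$. It performs $n=\lfloor m\ln(1/\varepsilon)/320\rfloor$ rounds of the following procedure, and afterwards gives any valid answers.

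**Procedure 2** *(One round of the separation oracle)*

*Step 1: Initiation.* Let $\bar p$ and $\Sigma$ be the mean and covariance of the uniform distribution on $\Omega$. Set
$$M=\sqrt\varepsilon\,(\Sigma+\varepsilon I)^{-1/2},\qquad \xi=(\Sigma+\varepsilon I)^{-1/2}(p^*-\bar p).$$
Draw $u$ and test whether $u^T\xi\ge\sqrt m/30$. If not, go to Step 5.

*Step 2: New call.* For the call $x_i$, form $P_i$, $\zeta_i$ and $t_i$ as in a free round. Set $\omega_i=|u-P_iu|^2/(\theta^2m)$. If $\omega_i\ge1$, $|u|>N$ or $|\zeta_i|>N$, go to Step 5.

*Step 3: Tests.* Let $h$ be the piecewise linear curve with $h(0)=u$ and $h(\omega_j)=P_ju$, $j\le i$. For integers $l,k\ge1$ with $k2^{-l}\le\omega_i$, put $\Delta_{lk}=h(k2^{-l})-h((k-1)2^{-l})$. Perform those of the tests
$$\Delta_{lk}^T\xi\ge-2^{-l/4}\sqrt m/360\tag{6.5}$$
which have not yet been performed, in the lexicographic order of $(l,k)$. At the first failure, go to Step 5.

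*Step 4: Answer.* Return $J^Tt_i$. If $i<q$, go to Step 2.

*Step 5: End of the round.* Replace $\Omega$ by the set $\Omega_+$ of its points which, in place of $p^*$, would give the same outcomes of the tests performed. An unanswered call is passed to the next round.

This random instance does not depend on the method. By averaging, it suffices to show that every deterministic method succeeds on it with probability at most $1/5$. We let the method repeat a call forever once it has stopped or exhausted its budget, in the first case at the returned point. Then all $n$ rounds are completed.

(ii) *The answers are valid.* We use dyadic chaining. By the binary expansion of $\omega_i$, the vector $P_iu-u$ is a sum of tested vectors $\Delta_{lk}$, at most one for each $l$. Since $\sum_{l\ge1}2^{-l/4}<6$, we have $(P_iu)^T\xi\ge\sqrt m/60$ in Step 4.

For $x\in\mathcal B$ we have $J(x-S\bar p)=\sqrt\varepsilon\,(\xi,0)+J(x-Sp^*)$. Using $\|J\|\le3/\eta$, $|t_i|\le2N$ and $|\xi|\le m+1$, we get

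$$t_i^TJ(x-S\bar p)\le\sqrt\varepsilon\Big(-\frac{\sqrt m}{60}+\frac{m+1}{N^2}\Big)+\frac{6N\varepsilon}\eta<0$$

for large $N$ and $\varepsilon\le\varepsilon_0(N)$. Together with (6.2), this shows that $J^Tt_i$ strictly separates $x_i$ from $\mathcal B$.

(iii) *A round removes little volume.* Suppose that, given the past, $p^*$ is uniform on $\Omega$. Fix also the normal vectors drawn for the round. They determine the free round and the ordered list of tests, independently of $p^*$.

The first failed test, or the absence of one, divides $\Omega$ into countably many convex cells, and $\Omega_+$ is the cell containing $p^*$. Hence $p^*$ is conditionally uniform on $\Omega_+$, which has positive volume almost surely.

The vector $\xi$ has zero mean and covariance $\Gamma=\Sigma(\Sigma+\varepsilon I)^{-1}\preceq I$. The increments $P_ju-P_{j-1}u$ are mutually orthogonal, so $|\Delta_{lk}|^2\le\theta^2m2^{-l}$. By the bound on eighth moments, (6.5) fails with probability $O(\theta^8)4^{-l}$. We fix $\theta$ so that this is at most $4^{-l}/100$.

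There are at most $2^l$ tests with a given $l$. Thus some test (6.5) fails with probability at most $0.01$. The expectation of $\ln(\operatorname{vol}\Omega/\operatorname{vol}\Omega_+)$ is the entropy of the partition into cells, which is at most

$$2\exp(-1)+\sum_{l\ge1}2^l\,4^{-l}\ln4^l<4 .$$

By Markov's inequality, with probability at least $0.9$ we have

$$\operatorname{vol}\Omega>\varepsilon^{m/8}\operatorname{vol}\Omega_0\quad\text{in all }n\text{ rounds}.\tag{6.6}$$

The inequality in (6.6) implies $\operatorname{Tr}\Gamma\ge m/4$. Otherwise at least half of the eigenvalues of $\Sigma$ would be less than $\varepsilon$, while all of them are at most 1. Since $\Omega$ lies in its covariance ellipsoid enlarged $m+1$ times, we would get

$$\operatorname{vol}\Omega/\operatorname{vol}\Omega_0\le(2m+2)^m\varepsilon^{m/4}\le\varepsilon^{m/8}$$

for small $\varepsilon$.

(iv) *Many rounds are expensive.* Call a round *long* if the cost spent from its first call up to the first call of the next round is at least $(q-1)N$. Suppose that $\operatorname{Tr}\Gamma\ge m/4$.

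For large $N$, Chebyshev's inequality gives $u^T\Gamma u\ge m/9$ with probability at least $0.99$. By (6.4), the test in Step 1 is therefore passed with probability at least $0.25$. Each of the following events has probability at most $0.01$:

- some test (6.5) fails;
- $|u|>N$ or some $|\zeta_i|>N$;
- in the free round, $\omega_i\ge1$ for a call completed within cost $qN$ (Lemma 6.1).

If the first test is passed and none of these events occurs, the round is long. Thus the round is long with conditional probability at least $1/5$.

For small $\varepsilon$ the number $n$ is large. Then, with probability at least $0.9$, at least $n/10$ rounds are long or start with $\operatorname{Tr}\Gamma<m/4$. By (6.6), with probability at least $0.8$ there are at least $n/10$ long rounds.

By (ii), no call answered during the $n$ rounds lies in $\mathcal B$. Hence, with probability at least $0.8$, the method spends at least

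$$(q-1)Nn/10>cN^3\ln(1/\varepsilon)$$

before it queries or returns a point of $\mathcal B$. $\square$

## 7 Conclusions

The economy updates of [15] reduce the work per iteration by a factor of two. Under the assumptions of Theorem 2.1, and for $\sqrt\kappa\le m/\ln^2m$, only a constant factor remains to be gained in the worst case. No deterministic method beats, in order, the accelerated gradient method with one economy product per iteration. The obstacle is the product $S^Tg$, which removes the mask from a gradient. The same obstacle shows that the operation count of the cutting plane method of [6] has optimal order as $\varepsilon\to0$, also among randomized methods.

Both results concern exact real arithmetic, and the proofs give no explicit estimates of $\sigma_0$ or $\varepsilon_0(N)$. They do not exclude savings for moderately conditioned matrices, or savings paid for by factors depending on $\sigma$ or by higher powers of $\ln(1/\varepsilon)$. We leave open whether Theorem 2.1 extends to randomized methods, and whether Theorem 2.2 holds for oracles which ignore earlier queries.
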